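# Long-term Memory in Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits with $K$ actions, $N$ policies and $T$ rounds, against a benchmark that switches $S-1$ times within an unknown pool of $n$ policies. The known regret bound, $\tilde O(\sqrt{KT(S+n\ln N)})$, pays for exploring all actions after every switch. We show that this cost can be reduced for every policy class, with no assumption on the losses beyond boundedness. When $S\ge\ln N$ and $T\ge K^3S$, regret $\tilde O(n^2\sqrt{KST}/\min\{K,S/\ln N\}^{1/8})$ is achievable. Moreover, $K$ can be removed from the switching term, up to logarithms, in exchange for a term that is independent of $S$, logarithmic in $N$, and $e^{O(K\ln^2K)}$ in $K$. We then prove that this term cannot be made polynomial in $K$, even for $n=2$. The lower bound builds its policy class from a low-degree test.

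## 1 Introduction

In the adversarial contextual bandit problem [2], a learner repeatedly sees a context, picks one of $K$ actions, and observes only that action's loss. Switching regret compares the learner with a sequence of policies, taken from a class of size $N$, that has at most $S$ segments. Following Bousquet and Warmuth [5], a learner has *long-term memory* if it does better when this sequence uses only a few distinct policies, say $n$.

Two bounds frame the problem. Running Exp4 [2] over all such sequences gives

$$O\Big(\sqrt{KT(S\ln T+n\ln N)}\Big). \tag{1}$$

A learner told the pool in advance could treat its members as arms and obtain

$$O\big(\sqrt{nST\ln T}\big). \tag{2}$$

Bound (1) pays for identifying each policy only once, but it pays for exploring $K$ actions at every switch. Under bandit feedback, this exploration is the main cost that memory should remove.

Luo et al. [13] listed long-term memory as a direction for contextual bandits. Zheng, Luo, Diakonikolas and Wang [16] observed that bounds of the form (1) gain almost nothing for multi-armed bandits. They obtained a polynomial improvement by assuming sparse losses, and also proved that sparsity alone does not improve worst-case contextual regret. To our knowledge, (1) remains the best bound, up to logarithms, for general policy classes and adversarial losses.

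**Overview of our contributions.** We show that contextual bandits admit long-term memory without sparsity, stochasticity or realizability, and that acquiring it fully is expensive.

1. For $S\ge\ln N$ and $T\ge K^3S$, we obtain regret $\tilde O(n^2\sqrt{KST}/\min\{K,S/\ln N\}^{1/8})$. For constant $n$ and $S\ge K\ln N$, this is $\tilde O(K^{3/8}\sqrt{ST})$. Without the restriction to a small pool, $\Omega(\sqrt{KST})$ is unavoidable [16]. (Theorem 4)

2. We obtain regret $\tilde O(n^2\sqrt{ST}+n^2e^{O(K\ln^2K)}\sqrt{T\ln N})$. For constant $n$, the switching term matches (2) up to logarithms. (Theorem 5)

3. For every $C$ there is $c>0$ such that regret $K^c\sqrt{ST}$ is unavoidable for all $S\le K^C$. This holds with $n=2$, polynomially many policies, and known switching times. Matching (2) therefore takes superpolynomially many switches. (Theorem 6)

Our upper and lower bounds do not match quantitatively, and we have not optimized the dependence on $n$. The algorithms know $S$ and $n$. Their sub-routine comes from the minimax theorem and is not computationally efficient.

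Other work on recurring structure makes additional assumptions. Azizi et al. [3] study a small set of optimal arms without contexts. Hong et al. [12] study stochastic rewards driven by a latent state, and Duong et al. [10] study linear tasks that share a subspace. Here only the benchmark recurs, and the environment need never repeat.

## 2 Preliminaries

An oblivious adversary fixes contexts $x_t$ and losses $\ell_t\in[-1,1]^K$. The learner knows a class $\Pi$ of $N\ge2$ maps from contexts to $[K]$, where $K\ge2$. In round $t$ it sees $x_t$, picks $a_t$, and observes $\ell_t(a_t)$. Its regret is

$$\mathcal R(\pi_{1:T})=\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi_t(x_t))\big).$$

An *$(S,n)$-benchmark* is a sequence $\pi_{1:T}$ with at most $S-1$ switches and at most $n$ distinct policies. We identify a context with the vector of actions recommended by $\Pi$, so there are finitely many contexts.

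The symbols $\tilde O$ and $\lesssim$ hide absolute constants and fixed powers of $\ln(KT)$. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. For upper bounds we pad the game so that $T\ge2$ is a power of two.

**The abstention game.** This auxiliary game has gains $g_t\in[-1,1]^K$. After seeing $x_t$, the learner either *queries* an action $a$ or *abstains*. A query earns and reveals a random sign with mean $g_t(a)$. Abstaining earns and reveals nothing.

**Window priors.** A window prior is a joint law of a hidden policy $\pi^*\in\Pi$ and $L$ rounds $(x_t,g_t)$ of the abstention game, with $g_t\in\{\pm1\}^K$. A strategy's transcript $\mathcal H$ consists of the contexts, its random choices, and its observations. Let $\mathrm{Gain}$ be its expected total gain, and let $\mathcal I$ be the mutual information between $\pi^*$ and $\mathcal H$. For a price $\Gamma>0$, define

$$\mathrm{val}_\Gamma=\max_{\text{strategies}}\{\mathrm{Gain}+\Gamma\,\mathcal I\}\ \ge 0.$$

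## 3 General Framework for Contextual Bandits

We first reduce long-term memory to capturing a fraction of the gain of a single policy. We then prove that this weaker goal is achievable.

### 3.1 A reduction to one policy

**Condition 1.** There are $\Lambda,R\ge1$ and an algorithm $\mathcal W$ for the $T$-round abstention game such that, for every sequence, every $\pi\in\Pi$, and every union $Z$ of at most $S$ intervals,

$$\mathrm{Gain}(\mathcal W)\ge\frac1\Lambda\sum_{t\in Z}g_t(\pi(x_t))-R.$$

Algorithm 1 stacks copies of $\mathcal W$, as in online boosting [6]. Each copy tries to improve on the action proposed below it.

> **Algorithm 1: A reduction for long-term memory**
>
> Set $A=2n\Lambda$, $\bar R_i=2T(1-1/A)^i$ and $p_i=2AR/\bar R_{i-1}$. Let $m$ be the first index with $\bar R_m\le2A^2R$. Create copies $\mathcal W_1,\dots,\mathcal W_m$. In each round $t$:
>
> 1. Set $a_t^0=1$. For $i=1,\dots,m$, sample the move of $\mathcal W_i$ on $x_t$. Let $a_t^i$ be its query, or $a_t^{i-1}$ if it abstains.
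> 2. Assign the round to copy $i$ with probability $p_i$. If no copy is chosen, play $a_t^m$.
> 3. If copy $i$ is chosen, flip a fair coin. Either play $a_t^{i-1}$ and form a sign with mean $\ell_t(a_t^{i-1})$, or play $a_t^i$ and form a sign with mean $-\ell_t(a_t^i)$. Advance only $\mathcal W_i$, giving it the sign if it queried.

**Lemma 1.** *Under Condition 1, Algorithm 1 has regret $O(n^2\Lambda^2R\ln T)$ against every $(S,n)$-benchmark.*

### 3.2 Trading gain for information

We establish Condition 1 through minimax duality and information accounting, in the tradition of [7, 11, 15]. The central step is the following inequality. If the hidden policy often does well on a window, then the learner can either earn something there or learn about the policy.

**Proposition 2.** *Let $1\le L,b\le T$ and $1\le\rho\le K$. Suppose that one of the following holds:*

- *(a) $\rho^4\le K$, $\ b\ge K\rho^2$ and $\Gamma=\rho^4b$;*
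- *(b) $\rho=K$ and $\Gamma=E_Kb$, where $E_K=K^3\exp(4K\lceil\log_2K\rceil^2)$.*

*There is an integer $b_1$ with $b\le b_1\lesssim b$, independent of $L$ and of the prior, such that with $B=2(1+\log_2T)b_1$ every window prior satisfies*

$$b\cdot\Pr\Big[b_1\le\sum_{t\le L}g_t(\pi^*(x_t))\le B\Big]\lesssim\mathrm{val}_\Gamma+\frac{KL}{\rho b}.$$

The proof compares $\pi^*$ with an independent draw from its prior. The independent policy rarely does well when $\mathrm{val}_\Gamma$ is small, since the learner could draw it and exploit it. Any experiment that distinguishes the two policies yields information. The difficulty is that uniform exploration measures a policy's gain only to accuracy $\sqrt{KL}$, which can be much larger than $b$.

For (a), we split each policy's rounds in two. On some rounds, its action is well predicted by one of its earlier actions. The learner can guess that earlier action and then explore a short list, an idea related to correlation rounding [4]. On the remaining rounds, the noise in estimates for different policies largely cancels. A large fluctuation on those rounds would let the learner profit by combining policies. For (b), we remove the exploration noise by Fourier deconvolution.

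**Lemma 3.** *For parameters as in Proposition 2, Condition 1 holds with $\Lambda=\tilde O(1)$ and $R=Sb+KT/(\rho b)+\Gamma\ln N$.*

Our two upper bounds follow (see Appendix A for all proofs).

**Theorem 4.** *If $S\ge\ln N$ and $T\ge K^3S$, there is an algorithm that ensures, for all contexts, losses and $(S,n)$-benchmarks,*

$$\mathcal R(\pi_{1:T})=\tilde O\left(\frac{n^2\sqrt{KST}}{\min\{K,\ S/\ln N\}^{1/8}}\right).$$

**Theorem 5.** *There is an algorithm that ensures, for all contexts, losses and $(S,n)$-benchmarks,*

$$\mathcal R(\pi_{1:T})=\tilde O\Big(n^2\sqrt{ST}+n^2e^{O(K\ln^2K)}\sqrt{T\ln N}\Big).$$

## 4 Limits of Long-term Memory

These results suggest that regret $\tilde O(\sqrt{ST}+\mathrm{poly}(K)\sqrt{T\ln N})$ might be possible for constant $n$. It is not.

**Theorem 6.** *For every $C\ge1$ there is $c=\Omega(1/C^2)$ such that, for all sufficiently large $K$, some class of at most $K^{C+3}$ policies has the following property. For all $S\le K^C$ and $T\ge KS$, every algorithm suffers regret at least $K^c\sqrt{ST}$ on some sequence, against an $(S,2)$-benchmark. The contexts and the possible switching times can be announced in advance.*

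Taking $C$ large, $S=\lfloor K^C\rfloor$ and $T=KS$ gives the following.

**Corollary 7.** *The factor $e^{O(K\ln^2K)}$ in Theorem 5 cannot be replaced by a polynomial in $K$, even for $n=2$.*

The proof (Appendix B) makes every policy's loss fluctuate from block to block. One hidden policy matches many moments of the others but is occasionally much better. This uses the hidden-direction construction of Diakonikolas, Kane and Stewart [9].

The obstacle is the effect behind Theorem 4: a learner that combines policies can usually profit from such fluctuations. To prevent this, we let contexts be planes, policies be low-degree polynomials, and actions be their restrictions to planes. Agreement between restrictions is nearly transitive, as Raz and Safra [14] observed. We show that this keeps the learner's predictions too small to exploit.

## 5 Conclusion

A small pool of recurring policies reduces the cost of exploration in adversarial contextual bandits, whatever the policy class. A polynomial saving appears after polynomially many switches, while removing the dependence on $K$ can take superpolynomially many. The exact trade-off remains open, as does an efficient algorithm.

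## A Proofs for Section 3

### A.1 Proof of Lemma 1

The case $m=0$ is trivial. Otherwise $\sum_ip_i\le2A^2R/\bar R_{m-1}\le1$, so the algorithm is well defined.

Let $R_i$ be the expected regret of the proposals $a^i_{1:T}$. Condition on the copies below $i$ and on the rounds assigned to $i$. Copy $i$ then faces the fixed gains $(\ell_t(a_t^{i-1})-\ell_t(a))/2$, which we pad with zeros to length $T$.

If the benchmark's total gain on these rounds is positive, one of its policies accounts for at least a $1/n$ fraction of it, on at most $S$ intervals. Otherwise take $Z=\emptyset$. The assignment of round $t$ is independent of that round's proposals, so Condition 1 gives

$$\frac{p_i}2(R_{i-1}-R_i)\ge\frac{p_iR_{i-1}}{2n\Lambda}-R.$$

Thus $R_i\le(1-2/A)R_{i-1}+\bar R_{i-1}/A$, and $R_i\le\bar R_i$ by induction. The total regret is at most $\sum_ip_i\bar R_{i-1}+\bar R_m\le2ARm+2A^2R$, and $m=O(A\ln T)$. ∎

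### A.2 Proofs of Lemma 3 and Theorems 4 and 5

Fix a prior on $\pi^*$, $Z$ and a $T$-round sequence with gains $\pm1$. Let $G_I$ be the gain of $\pi^*$ on an interval $I$.

An interval with $G_I\ge kB$ contains $k$ disjoint subintervals on which the partial sums climb from $0$ to $B$ without leaving $[0,B]$. Each is a disjoint union of at most $2(1+\log_2T)$ dyadic intervals (as in [8]), and one of these has gain in $[b_1,B]$. Hence, for some dyadic length $L$,

$$\mathbb E\sum_{t\in Z}g_t(\pi^*(x_t))\le BS+B(1+\log_2T)\sum_{I\text{ dyadic},\,|I|=L}\Pr[b_1\le G_I\le B].$$

In each window of length $L$, play a strategy attaining $\mathrm{val}_\Gamma$ for the current posterior. By the chain rule for mutual information, the expected sum of these values is at most $\mathrm{Gain}+\Gamma\ln N$. Proposition 2 therefore bounds the display by $\Lambda(\mathrm{Gain}+R)$, with $\Lambda=\tilde O(1)$ independent of the prior.

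Both players have finitely many pure strategies, so the minimax theorem gives one algorithm for all sequences, policies and sets $Z$. Gains in $[-1,1]$ are mixtures of gains $\pm1$. This proves Lemma 3.

For Theorem 4, take $\rho=\min\{K,S/\ln N\}^{1/4}$ and $b=\sqrt{KT/(\rho S)}$. Then $K\rho^2\le K^{3/2}\le b\le T$, so case (a) applies and $R\le3Sb$.

For Theorem 5, put $S'=S+E_K\ln N$. The claim is trivial if $S'>T$. Otherwise case (b) with $b=\sqrt{T/S'}$ gives $R=2\sqrt{S'T}$. Lemma 1 completes both proofs. ∎

### A.3 Tools for Proposition 2

Set $\epsilon=\max\{K/(\rho b),\mathrm{val}_\Gamma/L\}$ and $\alpha=\epsilon L/b$. We must show that the probability in Proposition 2 is $\tilde O(\alpha)$. We may assume $L\ge b$ and $\alpha\le1$. Then

$$1/T\le1/b\le\epsilon\le\alpha\le1,\qquad L\le\alpha b^2,\qquad K/\epsilon\le\rho b.$$

Let $q$ be the law of $\pi^*$. Under $\mathbb P$, the symbol $\pi$ denotes $\pi^*$. Under $\mathbb P'$, it denotes a draw from $q$ independent of everything else. The symbol $\mathbb E_q$ averages over $\pi\sim q$ with everything else fixed. A *cell* is a pair $c=(t,a)$. We write $g_c=g_t(a)$ and $c_t=(t,\pi(x_t))$.

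A random variable is *small* if it is at most $\tilde O(b)$ except with probability $\tilde O(\alpha)$, under $\mathbb P$ unless stated otherwise. An event is *negligible* if its probability is at most $(KT)^{-C_0}$ for a sufficiently large absolute constant $C_0$. Such events can be ignored in expectations of variables with polynomially bounded second moments.

We use the following standard consequence of $e^z\le1+z+z^2$ for $z\le1$. For martingale differences with $|X_t|\le1/\eta$, with probability at least $1-\delta$,

$$\sum_tX_t\le\eta\sum_t\mathbb E_tX_t^2+\ln(1/\delta)/\eta. \tag{3}$$

**Changing the policy.** The squared Hellinger distance between the two laws of $(\pi,\mathcal H)$ is at most $\mathcal I$. By Cauchy–Schwarz, every complex function $F(\pi,\mathcal H)$ satisfies

$$|\mathbb EF-\mathbb E'F|\le\sqrt{2\mathcal I\,(\mathbb E|F|^2+\mathbb E'|F|^2)}. \tag{4}$$

In particular,

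$$\mathbb EF\le3\,\mathbb E'F+2\mathcal I\qquad\text{if }0\le F\le1. \tag{5}$$

**Probes.** Give each round an independent uniform label from a set of size $J=\log_2T+4$. A *probe* owns one label. On a round with that label, it queries cell $c$ with probability $h_c$. These *rates* sum to at most one in each round.

Rates are computed from a *view*. The view at round $t$ consists of $x_{1:t}$ and, for a specified set of probes, which earlier rounds they owned, what they queried, and what they saw. By default this set contains the probe itself and all probes introduced before it.

The *forecast* $m_c$ is the conditional mean of $g_c$ given the view at the round of $c$. Put $e_c=g_c-m_c$ and $\Delta_c=\epsilon+m_c^-$. Most of our rates are inversely proportional to $\Delta_c$, as in [1].

A probe's expected gain is at least minus its *cost* $\mathbb E\sum_ch_cm_c^-$. Suppose a collection of probes has cost at most $\kappa\epsilon L$, where $\kappa\ge1$. Let $p_t$ be any sub-probability vectors computed from the history and $x_t$. Then

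$$\mathcal I\le2\kappa\alpha b/\Gamma,\qquad \mathbb E\sum_t\langle p_t,g_t\rangle\le2J\kappa\alpha b. \tag{6}$$

Both follow from $\mathrm{val}_\Gamma\le\epsilon L$. For the second, spend an unused label on querying from $p_t$.

Call the collection *cheap* if $\kappa=\tilde O(1)$. Forecasts based on any view of a cheap collection satisfy

$$\mathbb E\sum_t\max_am_{(t,a)}^+\lesssim\alpha b, \tag{7}$$

so this sum is small by Markov's inequality.

**Weights.** A *stack* is a sequence of at most $\log_2T$ probes, each of cost at most $\epsilon L$. *Weights* are numbers $u_t(\pi)\in[0,1]$ computed from $\pi$ and the stack's view at round $t$. They have *size* $\nu$ if $\sum_tu_t(\pi)\le\nu$ always. Write $G(u)=\sum_tu_tg_{c_t}$.

**Lemma 8.** *Suppose a probe's view determines $u_t(\cdot)$ and contains its own past observations. Suppose its probability $\hat h_{c_t}$ of querying $c_t$, including the label draw, is at least $u_t/(x\Delta_{c_t})$ for every $\pi$. Then*

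$$G(u)\le\sum_tu_t\big(m_{c_t}^+-\tfrac12m_{c_t}^-+\epsilon\big)+O(x\ln(KT))$$

*outside two events. The first is negligible under both laws. The second depends only on $(\pi,\mathcal H)$ and is negligible under $\mathbb P'$.*

*Proof.* Let $\xi_t=u_te_{c_t}\mathbf 1\{c_t\text{ queried}\}/\hat h_{c_t}$. Under either law, given $\pi$ and the whole sequence, the terms $u_te_{c_t}-\xi_t$ are martingale differences. Under $\mathbb P'$, the observable terms $\xi_t$ are martingale differences for the views enlarged by $\pi$.

Both kinds of term are bounded by $4x$ and have conditional second moment at most $4xu_t\Delta_{c_t}$. Applying (3) to each with $\eta=1/(16x)$ gives $\sum_tu_te_{c_t}\le\frac12\sum_tu_t\Delta_{c_t}+O(x\ln(KT))$. Now add $\sum_tu_tm_{c_t}$. ∎

By (5), the second event has $\mathbb P$-probability at most $2\mathcal I$ plus a negligible amount. The same is true of a union of polynomially many such events.

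**Lemma 9.** *For any weights $u$, $G(u)$ is small under $\mathbb P'$.*

*Proof.* Let the learner draw $\pi\sim q$ itself. Add a probe that knows $\pi$ and queries $c_t$ at rate $\epsilon/\Delta_{c_t}$. This is cheap. The proof of Lemma 8 applies to the drawn policy with $x=J/\epsilon\le Jb$. Conclude using (7) and $\epsilon L\le b$. ∎

**Lemma 10.** *Let $\mathsf F$ be a probe whose query draws influence no rates. Let an event $\mathcal E$ and real numbers $z_t$ be determined without these draws, with $z_t=0$ unless $\mathsf F$ owns round $t$. Suppose $\mathcal E$ and $z_t\mathbf 1\{\mathsf F\text{ queries }c_t\}$ are functions of $(\pi,\mathcal H)$. Suppose also that $\sum_tz_t^2\le V_0$ and $\sum_tz_t^2/h_{c_t}\le V$ on $\mathcal E$. Then, for $Y=\sum_tz_t$ and $\eta^2V_0\le1$,*

$$\big|\mathbb E[\mathbf 1_{\mathcal E}e^{i\eta Y}]-\mathbb E'[\mathbf 1_{\mathcal E}e^{i\eta Y}]\big|\le2e^{\eta^2V/2}\sqrt{\mathcal I}+2\eta^2V_0.$$

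*Proof.* Apply (4) to $F=\mathbf 1_{\mathcal E}\prod_t(1+i\eta z_t\mathbf 1\{\mathsf F\text{ queries }c_t\}/h_{c_t})$. Given everything except the draws, the factors are independent. The conditional mean of $|F|^2$ is thus at most $e^{\eta^2V}$, and that of $F$ is $\mathbf 1_{\mathcal E}\prod_t(1+i\eta z_t)$. Since $|1+iz-e^{iz}|\le z^2/2$, this product differs from $e^{i\eta Y}$ on $\mathcal E$ by at most $e^{\eta^2V_0/2}-1\le\eta^2V_0$. ∎

### A.4 Direct measurement and proof of Proposition 2(b)

Fix weights $u$ of size $\nu$. Add a cheap probe with rates $\epsilon/(K\Delta_c)$, and let $\Psi=\sum_tu_tm_{c_t}^-$. Apply Lemma 8 with $x=JK/\epsilon\le J\rho b$, together with (6) and (7). For some $\bar\Psi\lesssim\rho b$, the event $\mathcal E=\{\Psi\le\bar\Psi\}$ then satisfies

$$\mathbb P[G(u)\ge0,\ \mathcal E^c]\lesssim\alpha. \tag{8}$$

Next add a probe $\mathsf F$ that uses the same view, and so ignores its own observations. Give it rates $h_c=K^{-1}(1+m_c^-/(\rho^2\epsilon))^{-1}$. Its cost is at most $\rho^2\epsilon L$. Therefore

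$$\mathcal I\lesssim\rho^2\alpha b/\Gamma\le\alpha,\qquad \sum_tu_t/h_{c_t}\lesssim K\nu+b^2\ \text{ on }\mathcal E. \tag{9}$$

**Lemma 11.** *In both cases (a) and (b), $G(u)$ is small if $\nu\le b^2/K$.*

*Proof.* This is trivial for $\nu<b$, so assume $K\le b$. Let $\hat G$ be the importance-weighted estimate of $G(u)$ from $\mathsf F$. Its terms are at most $J(K+b)\lesssim b$ in magnitude. By (3) and (9), there is $b'\lesssim b$ with $|\hat G-G(u)|\le b'$ on $\mathcal E$, outside an event negligible under both laws.

Enlarge $b'$ so that $\mathbb P'[G(u)\ge b']\lesssim\alpha$, using Lemma 9. Then $\mathbb P'[\mathcal E,\hat G\ge2b']\lesssim\alpha$. By (5) and (9), the same holds under $\mathbb P$. With (8), this gives $\mathbb P[G(u)\ge3b']\lesssim\alpha$. ∎

*Proof of Proposition 2(b).* Take $u\equiv1$. By Lemma 11 we may assume $L>b^2/K$, so $\alpha\ge1/K$. Let $z_t=Jg_{c_t}\mathbf 1\{\mathsf F\text{ owns }t\}$ and $Y=\sum_tz_t$. Under both laws, $Y-G(u)$ has second moment at most $JL\lesssim\alpha b^2$.

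Put $d=\lceil\log_2K\rceil$. By (9) and Lemma 9, we can choose $w$ with $b\le w\lesssim b$ such that:

- Lemma 10 applies with $V_0=J^2L$ and $V=Kw^2$;
- $4d^2V_0\le w^2$;
- $\mathbb P'[Y\ge w]\lesssim\alpha$.

For $y_0\ge3w$, let $\psi(y)=\mathrm{sinc}^{2d}((y-y_0)/w)$, where $\mathrm{sinc}\,z=\sin z/z$. This function is an average of $e^{i\eta(y-y_0)}$ over a distribution on $|\eta|\le2d/w$. It lies in $[0,1]$, is at most $4^{-d}\le\alpha$ for $y\le w$, and is at least $1/2$ within $w/\sqrt d$ of $y_0$. Lemma 10 gives

$$\mathbb P\big[\mathcal E,\ |Y-y_0|\le w/\sqrt d\big]\lesssim\alpha+e^{2d^2K}\sqrt{\mathcal I}\lesssim\alpha+\sqrt{\alpha/K}\lesssim\alpha.$$

Set $b_1=\lceil4w\rceil$ and cover $[3w,B+b]$ by $\tilde O(1)$ such intervals. Combining with (8) and $\mathbb P[|Y-G(u)|>b]\lesssim\alpha$ proves the claim. ∎

### A.5 Proof of Proposition 2(a)

By Lemma 11 we may assume $L>b^2/K$, so $\alpha\ge1/\rho$. Put $W=\rho^3$. Then $W\le K/\rho\le\epsilon b$, and cheap collections have $\mathcal I\lesssim\alpha\rho^{-4}$.

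Let $u$ have size $\nu\in[b^2/K,L]$. We will add one probe to the stack and construct weights $u'$ of size $\nu/2$ such that $G(u-u')$ is small. The hidden factors will not depend on $u$ or on the stack. Starting from $u\equiv1$, at most $\log_2T$ such steps reach the range of Lemma 11. This shows that $G(1)$ is small, which proves (a).

**Splitting the weights.** For $c=(t,a)$, write $u_c(\pi)=u_t(\pi)\mathbf 1\{\pi(x_t)=a\}$, and use the same notation for other weights. Let $\zeta_c$ be the smallest power of two that is at least $\max\{\mathbb E_qu_c,1/(KL)\}$. Then

$$\sum_a\zeta_{(t,a)}\le4,\qquad\sum_c\zeta_c\le4\nu. \tag{10}$$

Write $c'\prec c$ if $c'$ is in an earlier round and $\zeta_{c'}=\zeta_c$. For each $c$, choose real numbers $(w_{c'c})_{c'\prec c}$ minimizing

$$\sum_{c'\prec c}w_{c'c}^2+\frac W{\nu\zeta_c}\mathbb E_q\big[u_c((1-s_c)^+)^2\big],\qquad s_c=\sum_{c'\prec c}w_{c'c}u_{c'}.$$

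All other $w_{c'c}$ are zero. Define weights $v_c=u_c(1-s_c)^+$. Setting the gradient to zero gives

$$w_{c'c}=\frac W{\nu\zeta_c}\mathbb E_q[u_{c'}v_c]\ge0\qquad(c'\prec c). \tag{11}$$

Comparing with $w=0$ gives the first bound below, and (11) gives the other two:

$$\sum_{c'}w_{c'c}^2\le\frac W\nu,\qquad\sum_{c'}w_{c'c}\le W,\qquad\sum_aw_{c',(t,a)}\le\frac W\nu. \tag{12}$$

The next two lemmas complete the halving step.

**Lemma 12.** *$G(u-v)$ is small.*

*Proof.* We have $u_c-v_c=\sum_{c'}u_{c'}w_{c'c}\tilde u_c$, where $\tilde u_c=u_c/\max\{1,s_c\}$. Group the pairs $(c',c)$ by the value $\zeta$ of $\zeta_c$ and by the smallest power of two $M\ge\max\{1,\nu w_{c'c}\}$. There are $\tilde O(1)$ groups, so it suffices to treat one.

Set $\tilde w_{c'c}=\nu w_{c'c}/M\in[0,1]$ on this group, and zero elsewhere. For $M\ge2$ we have $\tilde w\le2\tilde w^2$. Thus (12) gives, for every $M$,

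$$\sum_{c'}\tilde w_{c'c}\le\frac{2\nu W}{M^2},\qquad\sum_a\tilde w_{c',(t,a)}\le\frac WM. \tag{13}$$

For each $c'$, define weights $u^{c'}_c=\tilde w_{c'c}\tilde u_c$ and let $D_{c'}=\sum_tu_t^{c'}(g_{c_t}-\epsilon)$. In each round,

$$\frac M\nu\sum_{c'}u_{c'}u_t^{c'}\le1. \tag{14}$$

The group therefore contributes at most $\epsilon L+\frac M\nu\sum_{c'}u_{c'}D_{c'}$.

Let $\Lambda_1=\tilde O(1)$ be fixed below. For $y=2^jb/M\le L$ with $j\ge0$, put

$$N_y=\frac M\nu\sum_{c'}u_{c'}\mathbf 1\{D_{c'}\ge2\Lambda_1y\}.$$

If $N_y\le b/y$ for all such $y$, the contribution is $\tilde O(b)$. It remains to show $\mathbb P[N_y>b/y]\lesssim\alpha$ for each $y$.

*First step: an experiment.* Let $p=\max\{\zeta,\rho^{-4}y/b\}$. Attach to each cell $c'$ an independent Poisson number of *scouts*, with mean $pM/\nu$. A scout's view consists of the stack's view and its own queries and observations. A scout attached to $c'$ makes a *request* $\tilde w_{c'c}/(\epsilon y)$ for each cell $c$.

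By (13), a scout's total request in a round is at most $W/(\epsilon b)\le1$. By (10), a round has at most $\min\{K,4/\zeta\}$ cells with $\zeta_c=\zeta$. Given the sequence and the stack, the expected total request in a round is therefore at most

$$\frac{2pW\min\{K,4/\zeta\}}{M\epsilon y}\le8.$$

A Poisson Chernoff bound shows that all totals are at most some $\Lambda_2=O(\ln(KT))$, outside a negligible event.

The scouts share one label. Each uses as its rate for $c$ its request multiplied by $\epsilon/(\Lambda_2\Delta_c)$, with $\Delta_c$ computed from its own forecast. If a total request exceeds $\Lambda_2$, the experiment stops. For defining forecasts and for the analysis, we let the scouts continue in that case with independent queries. The two processes differ only on a negligible event. The experiment is cheap.

For a scout $k$ attached to $c'(k)$, with forecasts $m^k$, define

$$A_k=\sum_tu_t^{c'(k)}(m^k_{c_t})^+,\qquad X=\sum_ku_{c'(k)}\mathbf 1\{A_k\ge y\}.$$

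Let $\theta=pb/y\ge\rho^{-4}$, $\bar\theta=\max\{1,\theta\}$ and $F=1-e^{-X/\bar\theta}$. This is a function of $(\pi,\mathcal H)$.

*Second step: the hidden policy.* Apply Lemma 8 to every scout, with $x=J\Lambda_2y$. For a suitable $\Lambda_1\ge1$, it gives $D_{c'(k)}\le A_k+\Lambda_1y$ for all $k$, except with probability $2\mathcal I$ plus a negligible amount. On this event,

$$X\ge X_0:=\sum_ku_{c'(k)}\mathbf 1\{D_{c'(k)}\ge2\Lambda_1y\}.$$

Given $\pi$, the sequence and the stack, $X_0$ is compound Poisson with jumps in $[0,1]$ and mean $pN_y$. The conditional mean of $e^{-X_0/\bar\theta}$ is thus at most $e^{-pN_y/(2\bar\theta)}$. Up to a negligible amount,

$$\mathbb EF\ge\frac\theta{4\bar\theta}\,\mathbb P[N_y>b/y]-2\mathcal I.$$

*Third step: an independent policy.* Let $\beta_{kc}=\mathbb E_q[u_{c'(k)}u_c^{c'(k)}]$. Within one round, each scout's coefficients sum to at most $\zeta\le p$. By (14), their sum over all scouts has conditional mean at most $p$. That sum is therefore $O(p\ln(KT))$ outside a negligible event.

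Apply (6), giving cell $c$ probability $\sum_k\beta_{kc}\mathbf 1\{m_c^k>0\}$ divided by this bound. Each summand is determined by scout $k$'s view, so

$$y\,\mathbb E'X\le\mathbb E\sum_{k,c}\beta_{kc}(m_c^k)^+\lesssim p\alpha b.$$

Hence $\mathbb E'F\lesssim\alpha\theta/\bar\theta$. Also $\mathcal I\lesssim\alpha\rho^{-4}\le\alpha\theta/\bar\theta$. Now (5) and the second step give $\mathbb P[N_y>b/y]\lesssim\alpha$. ∎

**Lemma 13.** *After adding one probe to the stack, there are weights $u'\le v$ of size $\nu/2$ such that $G(v-u')$ is small.*

*Proof.* Call the new probe $\mathsf A$ and its forecasts $m$. Let $\gamma_c$ be the smallest number $2^jb/\nu$, $j\ge0$, that is at least $m_c^-$. Give $\mathsf A$ the rates $\epsilon/(K\gamma_c)$. These are valid because $b/\nu\ge\epsilon$, and their cost is at most $\epsilon L$. For the analysis, add a probe $\mathsf F$ with the same view and rates.

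The pair $(\zeta_c,\gamma_c)$ is the *class* of $c$. Let $n_0=\tilde O(1)$ bound the number of possible classes. Fix a class $(\zeta,\gamma)$, write $\chi_c$ for its indicator, and put $\mu=\gamma\nu\ge b$ and $h=\epsilon/(K\gamma)$. Since $\nu\ge b^2/K$ and $b\ge K\rho^2$,

$$\nu/h\le\rho\mu^2,\qquad1/h\le\mu/\rho\le\alpha\mu. \tag{15}$$

Let $X_t=v_t\chi_{c_t}e_{c_t}$ and $\tilde X_t=JX_t\mathbf 1\{\mathsf F\text{ owns }t\}$.

*First step: a second moment under $\mathbb P'$.* Put $k_{c'c}=\mathbb E_q[v_{c'}v_c]$. If $\zeta_c=\zeta$, then $k_{c'c}\le\zeta$, and (11) and (12) give $\sum_{c'\prec c}k_{c'c}^2\le\zeta^2\nu/W$.

Fix an interval $I$. For a cell $c$ in $I$ and $\mathsf B\in\{\mathsf A,\mathsf F\}$, let

$$y_c^{\mathsf B}=\frac Jh\sum_{c'\prec c,\ c'\text{ in }I}k_{c'c}\,\chi_{c'}e_{c'}\mathbf 1\{\mathsf B\text{ queried }c'\}.$$

Average over $\pi$, over the label of the later round, and over the draws of $\mathsf F$. This gives

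$$\mathbb E'\sum_{s<t\text{ in }I}\tilde X_s\tilde X_t=\mathbb E\sum_{c\text{ in }I}\chi_ce_cy_c^{\mathsf F}=\mathbb E\sum_{c\text{ in }I}\chi_c(\tilde m_c-m_c)(y_c^{\mathsf F}-y_c^{\mathsf A}), \tag{16}$$

where $\tilde m$ is the forecast that also uses the past observations of $\mathsf F$. The last equality holds because $\chi_cy_c^{\mathsf A}$ is determined by the view of $\mathsf A$, and so is uncorrelated with $e_c$.

Now condition on the sequence and on the entire run of the old stack. This fixes all $k_{c'c}$. In each round, $\mathsf A$ and $\mathsf F$ are equally likely to query any given cell, so $y_c^{\mathsf F}-y_c^{\mathsf A}$ is a sum of martingale differences. If $\zeta_c=\zeta$, then by (15) these are at most $2J\zeta\alpha\mu$ in magnitude, with total conditional variance at most

$$4J^2\zeta^2\nu/(Wh)\le4J^2\zeta^2\alpha^2\mu^2.$$

By (3), $\chi_c|y_c^{\mathsf F}-y_c^{\mathsf A}|\lesssim\zeta\alpha\mu$ outside a negligible event.

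The difference $\tilde m_c-m_c$ has mean zero given the view of $\mathsf A$. Hence, by (7) and (10),

$$\mathbb E\sum_c\zeta\chi_c|\tilde m_c-m_c|\le2\,\mathbb E\sum_c\zeta\chi_c(\tilde m_c^++\gamma)\lesssim\alpha b+\gamma\nu\lesssim\mu.$$

The diagonal terms satisfy $\sum_t\tilde X_t^2\le4J^2\nu\lesssim\alpha\mu^2$. So (16) yields $\sum_I\mathbb E'(\sum_{t\in I}\tilde X_t)^2\lesssim\alpha\mu^2$ for any family of disjoint intervals. Decomposing prefixes into dyadic intervals and applying Cauchy–Schwarz gives

$$\mathbb E'\max_t\Big(\sum_{s\le t}\tilde X_s\Big)^2\lesssim\alpha\mu^2. \tag{17}$$

*Second step: the new weights.* Let

$$\sigma=\frac\nu{2n_0\ln T},\qquad\phi_t=\min\Big\{1,\ \frac1T\exp\Big(\frac1\sigma\sum_{s\le t}v_s\chi_{c_s}\Big)\Big\}.$$

On rounds where $c_t$ belongs to this class, set $u'_t=(1-\phi_t)v_t$. Each class contributes at most $\sigma\ln T$ to $\sum_tu'_t$, so $u'$ has size $\nu/2$. Comparison with an integral gives

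$$\sum_t\phi_tv_t\chi_{c_t}\ge\sigma(\phi_L-1/T). \tag{18}$$

*Third step: passing to $\mathbb P$.* Let $z_t=(\phi_t/\phi_L)\tilde X_t$ and $Y=\sum_tz_t$. Since $\phi$ is nondecreasing, summation by parts and (17) give $\mathbb E'Y^2\lesssim\alpha\mu^2$.

Apply Lemma 10 with $\mathcal E$ the whole space, $V_0=4J^2\nu$ and $V=4J^2\rho\mu^2$. Average its real part over $\eta\in[0,V^{-1/2}]$. Since $1-\mathrm{sinc}\,z$ is within constant factors of $\min\{z^2,1\}$, we obtain

$$\mathbb E\min\{Y^2,V\}\lesssim\alpha\mu^2+\rho\mu^2\sqrt{\mathcal I}+\nu\lesssim\alpha\mu^2.$$

The last step uses $\mathcal I\lesssim\alpha\rho^{-4}$ and $\alpha\ge1/\rho$.

The terms $X_t-\tilde X_t$ are martingale differences with total variance at most $4J\nu\lesssim\alpha\mu^2$. Doob's inequality and summation by parts bound the second moment of $\sum_t(\phi_t/\phi_L)(X_t-\tilde X_t)$ by the same order. Since $\mu\lesssim\gamma\sigma\le\sqrt V$, Markov's inequality shows that, except with probability $\tilde O(\alpha)$,

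$$\sum_t\phi_tX_t\le\phi_L\gamma\sigma/2.$$

The class contributes $\sum_t\phi_tX_t+\sum_t\phi_tv_t\chi_{c_t}m_{c_t}$ to $G(v-u')$. If $\gamma>b/\nu$, its forecasts are below $-\gamma/2$, so (18) bounds the contribution by $\gamma\sigma/(2T)\le1$. If $\gamma=b/\nu$, the contribution is at most $b+\sum_t\max_am_{(t,a)}^+$, which is small by (7). Summing over classes finishes the proof. ∎

## B Proofs for Section 4

We prove Theorem 6. Constants may depend on $C$, and $K$ is sufficiently large.

**The policy class.** Let $r=\lceil3C\rceil+3$ and $D=\binom{r+2}2\ge28$. Let $Q$ be the largest prime with $Q^D<K$. By Bertrand's postulate, $K\le(2Q)^D$.

Contexts are the planes of three-dimensional projective space over $\mathbb F_Q$. There are $P=Q^3+Q^2+Q+1$ planes and equally many points. Every plane meets every line, and a point lies on at most a $1/Q$ fraction of the planes. Fix a representative vector for each point.

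The policies are a *null policy* and the $N_0=Q^{D(r+3)/3}$ homogeneous polynomials of degree $r$ in four variables, including zero. Thus $K^{C+1}\le N_0<K^{C+3}$. At a plane $x$, a polynomial recommends its restriction to $x$. This accounts for $Q^D$ actions. The remaining actions are *null* and have loss zero, and the null policy recommends one of them.

Two distinct restrictions to a line agree on at most $r$ points. By the Schwartz–Zippel lemma, distinct polynomials on a plane, or on the whole space, agree on at most an $r/Q$ fraction of its points. In particular, two policies recommend the same action on at most an $r/Q$ fraction of the planes.

Using orthonormal vectors $\mathbf e_{p,j}$ indexed by points $p$ and values $j\in\mathbb F_Q$, define

$$\varphi_{x,a}=(Q+1)^{-1/2}\sum_{p\in x}\mathbf e_{p,a(p)}.$$

Then $\|\varphi_{x,a}\|^2\le Q+1$. Actions on distinct planes are *consistent* if they agree on the common line. Their inner product is then $1$, and otherwise it lies in $[0,r/Q]$.

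The average of $\varphi_{x,\pi(x)}$ over planes is $\kappa u_\pi$, where $u_\pi$ is a unit vector and $\kappa^2=(Q^2+Q+1)^2/(P(Q+1))\in[1,2]$. The product $\langle\varphi_{x,a},u_\pi\rangle$ equals $\kappa$ if $a=\pi(x)$, and otherwise lies in $[0,\kappa r/Q]$.

**The losses.** Use $S$ blocks of length $\tau$, the largest multiple of $P$ not exceeding $T/S$. Every plane appears equally often in each block. Leftover rounds have zero loss. Put

$$\lambda=Q^{1/8},\qquad\sigma=\sqrt{\lambda/\tau},\qquad H=\ln Q.$$

Each block draws an independent vector $\theta$. A non-null action has *raw gain* $\sigma(\langle\varphi_{x,a},\theta\rangle-H)$ plus independent standard Gaussian noise. Its loss is minus the sign of the raw gain. Null actions have raw gain zero. We reveal the raw gain of the played action, which only helps the learner.

Under the reference law $\mathbb P_0$, we take $\theta\sim\mathcal N(0,I)$.

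**Lemma 14.** *Under $\mathbb P_0$, every learner has expected raw gain at most $\sigma\tau Q^{-1/2}$ per block.*

*Proof.* Let $\varphi_s$ be the feature played in round $s$, or zero for a null action. The posterior of $\theta$ is Gaussian. For a fixed vector $z$, the posterior mean of $\langle z,\theta\rangle$ is a martingale with conditionally Gaussian increments. With $V=\sigma^2\sum_s\varphi_s\varphi_s^\top$, their conditional variances sum to

$$v(z)=z^\top V(I+V)^{-1}z=\min_y\Big\{\|y\|^2+\sigma^2\sum_s\langle\varphi_s,z-y\rangle^2\Big\}. \tag{19}$$

We bound $v(z)$ for $z=\varphi_{x,a}$ and an arbitrary sequence of plays. Taking $y=0$ gives $v(z)\le2\lambda$.

Let $\mathcal C$ be the set of rounds on planes other than $x$ whose action is consistent with $a$. If $|\mathcal C|\le\tau/\lambda$, then $y=0$ gives $v(z)\le1+O(\lambda/Q)$.

Otherwise let $y$ be the average of $\varphi_s$ over $\mathcal C$. Any one plane accounts for at most a $\lambda/P$ fraction of $\mathcal C$, so $\|y\|^2\le1+O(\lambda/Q^2)$. Non-null rounds $s$ in (19) are of three kinds.

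- *Rounds with $x_s=x$.* These contribute $O(\sigma^2(\tau/P)Q^2)=O(\lambda/Q)$.

- *Other rounds outside $\mathcal C$.* The action of $s$ agrees with $a$ on at most $r$ points of $x\cap x_s$. Any round consistent with both has a plane through one of these points. Such rounds make up at most a $\lambda r/Q$ fraction of $\mathcal C$. So $|\langle\varphi_s,z-y\rangle|=O(\lambda/Q)$, and the total contribution is $O(\lambda^3/Q^2)$.

- *Rounds in $\mathcal C$.* Here $|\langle\varphi_s,z-y\rangle|\le\iota_s+O(\lambda/Q^2)$, where $\iota_s$ is the fraction of $\mathcal C$ that lies on other planes and is inconsistent with $s$.

An inconsistent pair of rounds has at most $r$ agreement points on its common line. If both rounds lie in $\mathcal C$, then $x$ contains one of these points. Let $\omega(x)\tau^2$ count all ordered inconsistent pairs that have an agreement point on $x$. This number does not depend on $a$, and the average of $\omega(x)$ over planes is at most $r/Q$. Moreover,

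$$\sigma^2\sum_{s\in\mathcal C}\iota_s^2\le\sigma^2\omega(x)\tau^2/|\mathcal C|\le\lambda^2\omega(x).$$

Thus $\max_av(\varphi_{x,a})\le1+o(1)+2\lambda^2\omega(x)$. By Markov's inequality, this is at most $2$ on all but an $O(\lambda^2/Q)$ fraction of the planes.

A martingale with conditionally Gaussian increments reaches level $H\sqrt{\bar v/2}$, while its variance is at most $\bar v$, with probability at most $e^{-H^2/4}$. Apply this with $\bar v\in\{2,2\lambda\}$ to all $Q^{O(1)}$ features. Except with probability $Q^{-\omega(1)}$, every posterior mean raw gain is at most $\sigma H\sqrt\lambda$, and is nonpositive off the exceptional planes. Cauchy–Schwarz handles the failure event. The expected gain is therefore $O(\sigma\tau H\lambda^{5/2}/Q)\le\sigma\tau Q^{-1/2}$. ∎

**Planting a policy.** Fix an integer $k$, depending only on $C$ and chosen below. Let $f$ be the polynomial of degree at most $k$ with $\int_{-1}^1f(z)z^j\,dz=(2H)^j$ for $0\le j\le k$. Then $|f|\le C_kH^k$ on $[-1,1]$, for some $C_k\ge1$. With $\delta=1/(5C_kH^k)$, define

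$$\mathsf D=\mathcal N(0,1)+\delta\cdot(\text{unit mass at }2H)-\delta f(z)\mathbf 1\{|z|\le1\}\,dz.$$

The Gaussian density exceeds $1/5$ on $[-1,1]$, so $\mathsf D$ is a probability law. Its first $k$ moments are Gaussian.

Under $\mathbb P_\pi$, each block has $\langle u_\pi,\theta\rangle\sim\mathsf D$, and the orthogonal component of $\theta$ is an independent standard Gaussian. The benchmark follows $\pi$ in blocks with $\langle u_\pi,\theta\rangle=2H$, and the null policy otherwise. Its expected raw gain is at least $\delta\sigma S\tau$.

**Lemma 15.** *For uniformly random non-null $\pi$, the average total variation distance between the learner's transcripts under $\mathbb P_\pi$ and $\mathbb P_0$ is $O(Q^{-20})$.*

*Proof.* Call $\pi$ *popular* in a block if the learner plays its recommendation more than $\tau Q^{-1/4}$ times. If $j=\lceil2Q^{1/4}\rceil$ policies were popular, inclusion–exclusion would give $1\ge jQ^{-1/4}-j^2r/Q>1$. Hence, averaged over $\pi$, the $\mathbb P_0$-probability of ever being popular is at most $jS/N_0\le Q^{-20}$.

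Fix $\pi$, and modify the learner to play null forever just before $\pi$ would become popular. By (19) with $y=0$, each block then has $v(u_\pi)\le v_0:=3Q^{-1/8}$. At the end of the block, add to the transcript one more Gaussian observation of $\langle u_\pi,\theta\rangle$, with precision chosen to raise $v(u_\pi)$ to exactly $v_0$.

Condition on earlier blocks. Under $\mathbb P_0$, the posterior of $\langle u_\pi,\theta\rangle$ is now $\mathcal N(\xi,1-v_0)$ for some random $\xi$. Comparing characteristic functions shows that $\xi\sim\mathcal N(0,v_0)$.

By Bayes' rule, the block's likelihood ratio is the $\mathsf D$-average of the ratio of posterior to prior density. Let $h_i$ be the orthonormal Hermite polynomials and $\hat{\mathsf D}_i=\int h_i\,d\mathsf D$. By Mehler's formula, the likelihood ratio equals

$$\sum_{i\ge0}\hat{\mathsf D}_i\,v_0^{i/2}h_i(\xi/\sqrt{v_0}).$$

Moment matching gives $\hat{\mathsf D}_i=0$ for $1\le i\le k$. The Hermite recurrence gives $|h_i(z)|\le(1+|z|)^i$, so $|\hat{\mathsf D}_i|\le2(1+2H)^i$. The block's $\chi^2$-divergence is therefore

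$$\sum_{i>k}v_0^i\hat{\mathsf D}_i^2\le8Q^{-(k+1)/9}.$$

Choose $k$ so that this is at most $Q^{-40}/K^C$. The chain rule and Pinsker's inequality bound the modified learner's total variation distance by $Q^{-20}$. The two learners agree unless $\pi$ becomes popular, which proves the claim. ∎

**Completing the proof.** Under $\mathbb P_0$ and every $\mathbb P_\pi$, the variable $\sqrt{Q+1}\,\|\theta\|+H$ has $L^3$ norm $O(Q^3)$. The learner's total raw gain thus has $L^2$ norm $O(Q^3\sigma S\tau)$. By Lemmas 14 and 15 and Cauchy–Schwarz, its expectation under $\mathbb P_\pi$, averaged over $\pi$, is at most $2Q^{-1/2}\sigma S\tau$.

A raw gain with mean $z$ yields expected loss $-c_0z+O(|z|^3)$, where $c_0>0$ is an absolute constant. Since $\sigma^2\le Q^{-27}$, the cubic terms total $O(Q^{-18}\sigma S\tau)$. The average regret is therefore at least

$$c_0\sigma S\tau\big(\delta-O(Q^{-1/2})\big)=\Omega\big(\delta\sqrt{\lambda ST}\big)\ge Q^{1/17}\sqrt{ST}.$$

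All of the environment's randomness is drawn before play, so some fixed sequence and benchmark attain this regret. Finally, $Q\ge K^{1/D}/2$, which gives Theorem 6 with $c=1/(18D)$. ∎
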